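# DOPPIO: Edge Strength within a Factor Two in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong Triadic Closure (STC) infers tie strength from topology by penalizing pairs of strong ties that form an open wedge. Existing algorithms with the best approximation factor process wedges or triangles, or solve a large linear program. The recent ESPRESSO model admits sampled gradients, but its optimality guarantees hold only when its objective is convex.

We show that near-linear time suffices on every graph. For any penalties on weak ties and on violations, our randomized algorithm DOPPIO approximates the STC cost within $2+\varepsilon$ in time $\tilde O(n+m)$. When violations are forbidden, it takes time $\tilde O(n+|S|)$, where $S$ is the set of strong ties returned, and it also approximates Cluster Deletion within $2+\varepsilon$. For ESPRESSO it gives a constant factor at every temperature, measured from the wedge-free optimum. This factor holds against all distributions over labelings and tends to $2+\varepsilon$ at low temperature. Any constant factor below 2 would give one for Vertex Cover.

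## 1 Introduction

Two close friends of the same person usually know each other [7]. Sintos and Tsaparas [16] turned this observation into the problem MinSTC: label as few edges as possible *weak*, so that no two *strong* edges form an open wedge. If the strong edges must also form disjoint cliques, the problem is Cluster Deletion.

Oettershagen and Sarpe [13] study a soft version, in which a weak edge costs $\alpha$ and a violation costs $\lambda$. Their ESPRESSO model minimizes the expected cost minus $\gamma$ times the entropy, over product distributions. They solve it to arbitrary accuracy when $\gamma$ exceeds a spectral convexity threshold. Their work leaves three questions:

- They observe differentiated strengths below the threshold. What can be guaranteed there?
- They sample gradients to avoid listing triangles, but their accuracy theorem does not cover the constant sample sizes that they use. Is near-linear time compatible with a guarantee?
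- How much is lost by using product distributions?

The second question is open for hard STC as well, to our knowledge. A maximal set of edge-disjoint open wedges can be found in time $O(m^{3/2})$. It yields a factor 2 for MinSTC and 3 for Cluster Deletion [2]. The known factor 2 for Cluster Deletion rounds a linear program with $\Theta(n^3)$ constraints [17]. For the soft cost, a factor 2 follows from generalized vertex cover [8] once all wedges are listed. Correlation clustering has sublinear algorithms [3], but there a non-edge inside a cluster costs one unit. Under STC it causes a violation at every common neighbor in the cluster.

**Our contributions are:**

1. We approximate the soft STC cost within $2+\varepsilon$ in near-linear time, uniformly in $\alpha$, $\lambda$, the degrees and the number of triangles (Theorem 3.1).
2. We obtain the same factor for MinSTC and Cluster Deletion in time near-linear in $n$ plus the size of the output (Corollary 3.2).
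3. We give a near-linear-time guarantee for ESPRESSO at every temperature, against all distributions over labelings (Theorem 3.3).
4. We show that the factor 2 and the output-sensitive running time are the natural limits (Section 4).

**Approach.** DOPPIO removes one near-clique at a time. For each member $u$ of the current near-clique, we set up a flow problem in the neighborhood of $u$. A large flow pays for the cost incurred at $u$, and a small cut yields a better near-clique. We solve these problems only at sampled members. The edges inside the final near-clique then pay for all the work.

Greedy removal goes back to Dessmark et al. [5], who obtain a factor 2 for Cluster Deletion from exact maximum cliques. Our network adapts the bipartite double cover of Nemhauser and Trotter [12]. We also use truncated blocking flows [6, 9] and a sampled vertex-cover procedure in the spirit of [15].

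## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges. A node $u$ has neighborhood $\mathcal N(u)$ and degree $d_u$. A *wedge* centered at $u$ is a pair of edges $uv,uw$ with $vw\notin E$. The *Gallai graph* $\Gamma$ has vertex set $E$, and its edge set is the set $\mathcal W$ of wedges.

For $X\subseteq V$, let $\bar e(X)$ be the number of non-edges inside $X$. Let $\bar d_X(v)$ be the number of non-neighbors of $v$ in $X\setminus\{v\}$. Let $\bar e(X,Y)$ count the *ordered* pairs of distinct nonadjacent nodes in $X\times Y$.

**Cost.** For $p\in[0,1]^E$, put
$$\mathrm W(p)=\sum_e(1-p_e),\qquad \mathrm V(p)=\sum_{\{e,e'\}\in\mathcal W}p_ep_{e'}.$$
A labeling $z\in\{0,1\}^E$ has strong edges $S=\{e:z_e=1\}$. With $t=\alpha/\lambda$, its cost divided by $\alpha$ is
$$\mathrm C_t(z)=\mathrm W(z)+\mathrm V(z)/t.$$

**Relaxation.** A *$t$-packing* of a graph $H$ gives each edge a weight in $[0,1/t]$, so that the *load* (total incident weight) of each vertex is at most 1. Let $\nu_t(H)$ be the largest total weight of a $t$-packing. By LP duality,
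$$\nu_t(\Gamma)=\min_{y\in[0,1]^E}L(y),\qquad L(y)=\sum_e(1-y_e)+\frac1t\sum_{\{e,e'\}\in\mathcal W}(y_e+y_{e'}-1)^+.\tag{1}$$
Since $L=\mathrm C_t$ on labelings, $\nu_t(\Gamma)\le\min_z\mathrm C_t(z)$.

**Computation.** Arithmetic operations and degree, $i$-th neighbor and adjacency queries take constant time. Sorted adjacency arrays support these queries at the price of one more factor $\log n$. The notation $\tilde O$ hides a factor $\varepsilon^{-O(1)}\log^2 n$ and nothing that depends on $\alpha,\lambda,\gamma$.

## 3 The DOPPIO algorithm

**Theorem 3.1.** *Let $t>0$ and $\varepsilon\in(0,1)$. With probability at least $1-1/n$, DOPPIO returns a labeling $z$ with*
$$\mathrm C_t(z)\le(2+\varepsilon)\,\nu_t(\Gamma)\le(2+\varepsilon)\min_{z'}\mathrm C_t(z')$$
*in time*
$$\tilde O\Big(n+|S|+\sum_{u\in V}\min\{d_u,t\}\Big)\subseteq\tilde O(n+m).$$
*If $t\le1$, its strong edges $S$ form vertex-disjoint cliques.*

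The proof is in Appendix A.4. To describe the algorithm we assume $\varepsilon\le1/8$, and we rescale $\varepsilon$ at the end. We put $r=\lceil c\,\varepsilon^{-2}\log(n/\varepsilon)\rceil$ for a large absolute constant $c$.

### 3.1 Certificates and exchanges

**Potential.** We measure a candidate cluster $A$ by
$$\Phi(A)=|A|-\tfrac2t\,\bar e(A).$$
Call $A$ *trimmed* if $\bar d_A(v)\le t/2$ for all $v\in A$. To *trim* a set, repeatedly delete a node that violates this condition. Each deletion increases $\Phi$. Subsets of trimmed sets are trimmed, and every trimmed set satisfies
$$|A|/2\le\Phi(A)\le|A|.\tag{2}$$

**Network.** Let $B,K\subseteq V$ be disjoint, with $K$ trimmed. They will be the weak and the strong neighbors of one node. The network of $(B,K)$ has a left copy of $B$, a right copy of $B\cup K$, and the following arcs:

- from the source to each left node, with capacity 1;
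- from left $v$ to right $w$ whenever $v,w$ are distinct and nonadjacent, with capacity $1/t$ if $w\in B$ and $2/t$ if $w\in K$;
- from right $w$ to the sink, with capacity 1 if $w\in B$ and $1-\bar d_K(w)/t$ if $w\in K$.

The *deficiency* $g(B,K)$ is $|B|$ minus the maximum flow value. Clearly $0\le g(B,K)\le g(B,\emptyset)\le|B|$.

A small deficiency bounds the local cost in terms of the relaxation.

**Lemma 1.** *For every $x\in[0,1]^{B\cup K}$,*
$$|B|+\frac{\bar e(K)}t\le g(B,K)+2\sum_{v\in B}(1-x_v)+\sum_{v\in K}(1-x_v)+\frac2t\sum_{vw}(x_v+x_w-1)^+,$$
*where the last sum is over the non-edges inside $B\cup K$.*

A large deficiency yields a better cluster.

**Lemma 2.** *Given the values $\bar d_K$ on $K$ and $\delta\in(0,1)$, one can compute a set $A'\subseteq B\cup K$ and a number $\hat g$ with*
$$\hat g\ge g(B,K)-\delta|B|,\qquad \Phi(A')\ge\Phi(K)+\hat g,$$
*in time $O(\delta^{-2}(|B|+1)(|B|+|K|+1))$.*

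The proofs are in Appendix A.1.

### 3.2 Randomized tests

A large deficiency can be detected in a small sample.

**Lemma 3.** *Let $B\subseteq Y$ satisfy $g(B,\emptyset)\ge\varepsilon|Y|$, and let $1\le s\le|Y|$. Let $X$ be the intersection of $B$ with a uniformly random $s$-subset of $Y$. Then $g(X,\emptyset)\ge\varepsilon s/2$ with probability at least $\varepsilon/2$.*

When degrees are comparable to $t$, sampling alone gives the factor 2.

**Lemma 4.** *Let $H$ be a graph on $N$ vertices with constant-time adjacency tests. Suppose that each vertex has a random-access list of at most $\kappa t$ distinct candidates that includes all its neighbors, where $\kappa\ge1$. For $\delta,\eta\in(0,1)$, one can compute $T\subseteq V(H)$ such that, with probability at least $1-\eta$,*
$$N-|T|+\tfrac2t|E(H[T])|\le(2+\delta)\,\nu_t(H).$$
*The time is $N(2\kappa/\delta)^{O(1)}\log(2N/\eta)$.*

The proofs are in Appendix A.2. We always take $\eta=(\varepsilon/n)^c$.

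### 3.3 Growing a cluster

Let $R$ be the set of nodes not yet removed, and let $A\subseteq R$ be trimmed. For $u\in A$, define
$$A_u=\mathcal N(u)\cap A,\qquad B_u=(\mathcal N(u)\cap R)\setminus A,\qquad b_u=d_u-|A_u|,\qquad g_u=g(B_u,A_u).$$
Degrees always refer to the original graph, so $|B_u|\le b_u$. Put
$$s=\lceil8|A|/\varepsilon\rceil,\qquad \beta_u=\min\{b_u,s\}.$$
Call $u$ *eligible* if $b_u>\bar d_A(u)$.

**Trials.** A *trial* at an eligible node $u$ applies Lemma 2 with $\delta=\varepsilon/8$.

- If $b_u\le s$, apply the lemma to $(B_u,A_u)$. The trial succeeds if $\hat g\ge\bar d_A(u)+\varepsilon b_u/4$, and it then proposes $A'\cup\{u\}$.
- If $b_u>s$, draw a uniformly random $s$-subset of $\mathcal N(u)\setminus A$, and let $X$ be its intersection with $R$. Apply the lemma to $(X,\emptyset)$. The trial succeeds if $\hat g\ge3\varepsilon s/8$, and it then proposes $A'$.

> **Algorithm 1: Grow$(A)$**
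> 1. Trim $A$. Group its eligible nodes into classes by $j=\lfloor\log_2\beta_u\rfloor$.
> 2. For each nonempty class, in increasing order of $j$, run $r$ independent trials. In each, draw $u$ from the class with probability proportional to $b_u$.
> 3. At the first success, replace $A$ by the proposal and return to line 1.
> 4. If no trial succeeds, return $A$.

A *pass* runs from line 1 to the next success or to the return. Cheap trials come first, so a success pays for the failures that precede it in its pass.

Call $u$ *bad* if $g_u>\bar d_A(u)+\varepsilon b_u$. A pass *errs* if it has no success although, in some class, the bad nodes carry more than an $\varepsilon$ fraction of $\sum b_u$.

**Lemma 5.** *Run Grow on a nonempty $A_0\subseteq R$ with $\Phi(A_0)\ge\varepsilon|A_0|/8$, and let $A$ be its output.*

1. *$A$ is trimmed and $\Phi(A)\ge\Phi(A_0)$.*
2. *There are at most $1+4|A|/\varepsilon$ passes, and the time is $O(r\varepsilon^{-4}|A|^2)$.*
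3. *Conditionally on the past, each pass errs with probability at most $e^{-r\varepsilon^2/2}$. If the last pass does not err, then*
$$\sum_{u\in A}g_u\le2\bar e(A)+2\varepsilon\sum_{u\in A}b_u.\tag{3}$$

The proof is in Appendix A.3.

### 3.4 The full algorithm

The term $2\bar e(A)$ in (3) is negligible when $|A|\ge t/\varepsilon$. For $t>1$ we therefore start Grow only from sets of large potential. Let $D=\lceil8t/\varepsilon^2\rceil$, so that $D\le9t/\varepsilon^2$.

**Seeds.** For a node $u$ with $d_u\ge D$, the procedure Seed$(u)$ repeats the following steps up to $r$ times.

1. Draw a uniformly random $D$-subset of $\mathcal N(u)$, and let $X$ be its intersection with $R$.
2. Apply Lemma 4 to the complement of $G[X]$ with $\delta=\varepsilon/4$, obtaining $T$.
3. Estimate $\Phi(T)$ within $\varepsilon D/8$ by sampling pairs. Return $T$ if the estimate is at least $\varepsilon D/4$.

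> **Algorithm 2: DOPPIO$(G,t,\varepsilon)$**
>
> Initially $R=V$ and $S=\emptyset$. To *commit* $A$, add the edges of $G[A]$ to $S$ and delete $A$ from $R$.
> 1. If $t\le1$, set $t=1$. While $R\ne\emptyset$, pick $u\in R$ and commit Grow$(\{u\})$. Return $S$.
> 2. Otherwise, while some $u\in R$ has $d_u\ge D$, run Seed$(u)$. If it returns $T$, commit Grow$(T)$. If it returns nothing, commit $\{u\}$.
> 3. Apply Lemma 4 to the Gallai graph of $G[R]$ with $\delta=\varepsilon$. Add the resulting set of edges to $S$, and return $S$.

### 3.5 Connection with hard STC

For $t=1$, the output is a partition into cliques, so it is feasible for both MinSTC and Cluster Deletion. Both optima are at least $\nu_1(\Gamma)$. Theorem 3.1 therefore gives the following.

**Corollary 3.2.** *With probability at least $1-1/n$, DOPPIO returns a $(2+\varepsilon)$-approximation to both MinSTC and Cluster Deletion in time $\tilde O(n+|S|)$.*

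If $G$ has clique number $k$, then $|S|\le nk/2$. The algorithm may thus read only a vanishing fraction of the edges.

### 3.6 Connection with ESPRESSO

For a distribution $\pi$ over labelings with entropy $\mathrm H(\pi)$, let
$$F(\pi)=\mathbb E_\pi[\alpha\mathrm W+\lambda\mathrm V]-\gamma\mathrm H(\pi).$$
The ESPRESSO objective $F(p)$ is the value of $F$ at the product distribution with marginals $p\in[0,1]^E$. The Gibbs distribution minimizes $F$ over all $\pi$.

Since $F$ can be negative, a ratio requires a baseline. We use the optimum for a graph with $m$ edges and no wedges:
$$F_0=\gamma m\log p_0,\qquad p_0=(1+e^{-\alpha/\gamma})^{-1}.$$
We have $F\ge F_0$, and $F_0\to0$ as $\gamma\to0$.

**Theorem 3.3.** *Let $\alpha,\lambda,\gamma>0$ and $\varepsilon\in(0,1)$. With probability at least $1-1/n$, one can compute in time $\tilde O(n+m)$ a vector $p\in\{0,p_0\}^E$ such that, for every distribution $\pi$ over labelings,*
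$$F(p)-F_0\le(2+\varepsilon)\min\Big\{3,\,1+\frac{4\gamma}{\alpha}\Big\}\,\big(F(\pi)-F_0\big).$$

The proof is in Appendix A.5. No convexity is assumed. Taking $\pi$ to be the Gibbs distribution bounds the loss from factorization on every graph. To obtain graded strengths, one can refine $p$ by any descent method without losing the guarantee.

## 4 Optimality

**Proposition 1.** *Fix $\alpha,\lambda>0$ and $\gamma\ge0$, with $F_0=0$ if $\gamma=0$. Consider minimizing $F(p)-F_0$ over $p\in[0,1]^E$.*

1. *A polynomial-time approximation within a constant below 2 would give one for Vertex Cover.*
2. *For every fixed $\varepsilon>0$, the factor $2+\varepsilon$ is attainable in polynomial time.*

Approximating Vertex Cover within a constant below 2 is NP-hard under the Unique Games Conjecture [10], and a recent preprint announces this hardness unconditionally [14]. Our reduction extends the universal-node construction of Cao and Xu [4] for Cluster Deletion; see also [1] for MinSTC.

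**Proposition 2.** *Suppose that an algorithm approximates MinSTC within a finite factor with probability at least $2/3$. Let $G$ be a disjoint union of an even number of $k$-cliques, with $k\ge3$. Then the algorithm needs $\Omega(m)$ queries on $G$, where $|S|=m$.*

The proofs are in Appendix A.6.

## 5 Conclusion

The factor $2+\varepsilon$ for STC is attainable in near-linear time, for hard and soft constraints alike, without listing the wedges or triangles of the graph. At positive temperature we prove this factor in polynomial time, but our near-linear algorithm loses up to a further factor 3. Removing that loss remains open. We have not optimized the dependence on $\varepsilon$, and we make no claim about practical running times.

## References

[1] F. Adriaens. CKR partitions and lower bounds for constrained correlation clustering and variants. arXiv:2608.08291, 2026.

[2] V. Balmaseda, Y. Xu, Y. Cao, N. Veldt. Combinatorial approximations for cluster deletion: simpler, faster, and better. ICML 2024.

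[3] N. Cao et al. Solving the correlation cluster LP in sublinear time. STOC 2025.

[4] Y. Cao, Y. Xu. Cluster deletion is as hard to approximate as vertex cover. arXiv:2608.04883, 2026.

[5] A. Dessmark, J. Jansson, A. Lingas, E.-M. Lundell, M. Persson. On the approximability of maximum and minimum edge clique partition problems. *Int. J. Found. Comput. Sci.* 18, 2007.

[6] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Math. Dokl.* 11, 1970.

[7] M. Granovetter. The strength of weak ties. *Amer. J. Sociol.* 78, 1973.

[8] R. Hassin, A. Levin. The minimum generalized vertex cover problem. *ACM Trans. Algorithms* 2, 2006.

[9] J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.* 2, 1973.

[10] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.* 74, 2008.

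[11] M. Madiman, P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory* 56, 2010.

[12] G. Nemhauser, L. Trotter. Vertex packings: structural properties and algorithms. *Math. Program.* 8, 1975.

[13] L. Oettershagen, I. Sarpe. ESPRESSO: probabilistic edge strength under triadic pressure. arXiv:2611.40916, 2026.

[14] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.

[15] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.* 381, 2007.

[16] S. Sintos, P. Tsaparas. Using strong triadic closure to characterize ties in social networks. KDD 2014.

[17] N. Veldt, D. Gleich, A. Wirth. A correlation clustering framework for community detection. WWW 2018.

## A Omitted theoretical results

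### A.1 Proofs for certificates and exchanges

**Proof of Lemma 1.** For each non-edge $vw$, put $h_{vw}=(x_v+x_w-1)^+$. Then
$$1\le(1-x_v)+(1-x_w)+h_{vw}.$$
Fix a maximum flow. Sum this inequality over the left-to-right arcs, weighted by their flow, and over the non-edges inside $K$, weighted by $1/t$. The left side sums to $|B|-g(B,K)+\bar e(K)/t$.

On the right side, the coefficient of $1-x_v$ is at most 2 for $v\in B$. For $v\in K$ it is at most $(1-\bar d_K(v)/t)+\bar d_K(v)/t=1$. The coefficient of each $h_{vw}$ is at most $2/t$. ∎

**Proof of Lemma 2.** *Finding a cut.* Let $j=\lceil1/\delta\rceil$. Augment by blocking flows while the residual distance from source to sink is at most $2j+1$. Each phase increases this distance, so there are $O(j)$ phases. Each takes $O(j)$ time per arc by depth-first search [6]. This gives the time bound.

For $1\le i\le j$, let $Z_i$ be the set of network nodes at residual distance at most $2i$ from the source. A residual arc leaving $Z_i$ goes from distance $2i$ to distance $2i+1$. By parity its tail is a right node, and its head is not the sink. It is therefore the reverse of a left-to-right arc, and its residual capacity is the flow on that arc.

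Different values of $i$ involve different arcs, and the left-to-right arcs carry total flow at most $|B|$. The capacity of a cut equals the flow value plus the residual capacity leaving it. Hence some $Z_i$ has capacity
$$\chi\le|B|-g(B,K)+\delta|B|.$$
Put $\hat g=|B|-\chi$.

*Rounding the cut.* Let $I\subseteq B$ consist of the nodes whose left copy is in $Z_i$. Let $J\subseteq B\cup K$ consist of the nodes whose right copy is outside $Z_i$. Then
$$\chi=|B\setminus I|+|B\setminus J|+\sum_{w\in K\setminus J}\Big(1-\frac{\bar d_K(w)}t\Big)+\frac{\bar e(I,J\cap B)}t+\frac{2\bar e(I,J\cap K)}t.\tag{4}$$
Set $Q=I\cap J$ and $A'=Q\cup(J\cap K)$. We have
$$\begin{aligned}
|Q|&\ge|B|-|B\setminus I|-|B\setminus J|,\\
2\bar e(Q)&\le\bar e(I,J\cap B),\\
\bar e(Q,J\cap K)&\le\bar e(I,J\cap K),\\
2\bar e(J\cap K)&\le2\bar e(K)-\textstyle\sum_{w\in K\setminus J}\bar d_K(w).
\end{aligned}$$
Substitute these bounds into
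$$\Phi(A')=|Q|+|K|-|K\setminus J|-\tfrac2t\big(\bar e(Q)+\bar e(Q,J\cap K)+\bar e(J\cap K)\big).$$
By (4), the result is $\Phi(A')\ge\Phi(K)+|B|-\chi$. ∎

### A.2 Proofs for the randomized tests

**Proof of Lemma 3.** Formula (4) gives the capacity of any cut. By the max-flow min-cut theorem,
$$g(B,\emptyset)=\max_{I,J\subseteq B}\big(|I|+|J|-|B|-\bar e(I,J)/t\big).$$
Fix a maximizing pair $I,J$. The same formula for $X$ gives
$$g(X,\emptyset)\ge|I\cap X|+|J\cap X|-|X|-\bar e(I\cap X,J\cap X)/t.$$
Each node is sampled with probability $s/|Y|$, and each pair with probability at most $s/|Y|$. Thus $\mathbb E\,g(X,\emptyset)\ge\varepsilon s$. Since $g(X,\emptyset)\le s$,
$$\varepsilon s\le\varepsilon s/2+s\,\mathbb P[g(X,\emptyset)\ge\varepsilon s/2].\qquad∎$$

**Proof of Lemma 4.** Put $\xi=\delta/8$ and $j=\lceil\kappa/\xi\rceil$. Every vertex $v$ starts *active*, at level $\ell_v=0$. An edge $vw$ always has weight $\mu_{vw}=\min\{\ell_v,\ell_w\}$.

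Run $j$ rounds. In each round, all active vertices first raise their level by $1/(jt)$. Each then estimates its load within $\xi$, and it *freezes* if the estimate is at least 1. Return the set $T$ of vertices that never freeze.

A load is a sum of at most $\kappa t$ terms in $[0,1/t]$, one per candidate. By Hoeffding's inequality, $O(\kappa^2\xi^{-2}\log(2Nj/\eta))$ sampled candidates per estimate make all estimates accurate with probability at least $1-\eta$. Assume that they are.

A load increases by at most $\xi$ per round, and it does not change after its vertex freezes. So all final loads are at most $1+2\xi$, and $\mu/(1+2\xi)$ is a $t$-packing. Frozen vertices have load at least $1-\xi$, and edges inside $T$ have weight $1/t$. Summing the loads gives
$$(1-\xi)(N-|T|)+\tfrac2t|E(H[T])|\le2\sum_{vw\in E(H)}\mu_{vw}\le2(1+2\xi)\nu_t(H).$$
Finally, $2(1+2\xi)/(1-\xi)\le2+\delta$. ∎

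### A.3 Proof for cluster growth

**Proof of Lemma 5.** *Progress.* We claim that a success at $u$ raises $\Phi$ by at least $\varepsilon\beta_u/4$.

Suppose that $b_u\le s$. Deleting $u$ and its non-neighbors from $A$ gives $\Phi(A_u)\ge\Phi(A)-1-\bar d_A(u)$. Since $u$ is adjacent to all of $A'$,
$$\Phi(A'\cup\{u\})=\Phi(A')+1\ge\Phi(A)-\bar d_A(u)+\hat g\ge\Phi(A)+\varepsilon b_u/4.$$
If instead $b_u>s$, then
$$\Phi(A')\ge3\varepsilon s/8\ge|A|+\varepsilon s/4\ge\Phi(A)+\varepsilon s/4.$$
Trimming never lowers $\Phi$, so part 1 follows.

*Time.* Let $k$ be the size of the output. The potential starts positive and ends at most $k$. Hence
$$\sum_{\text{successes}}\beta_u\le4k/\varepsilon.\tag{5}$$
Eligible nodes have $\beta_u\ge1$, which bounds the number of passes. By (2), every trimmed set visited has size at most $2k$. Thus $s=O(k/\varepsilon)$ throughout, and $A_0$ and all proposals have size $O(k/\varepsilon)$.

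We maintain the values $\bar d_A$, which determine the values $b_u$. Inserting or deleting a node costs $O(k/\varepsilon)$. By (5) there are $O(k/\varepsilon)$ insertions, including those of $A_0$, and no more deletions.

A trial at $u$ costs $O(\varepsilon^{-3}k\beta_u)$. This is the cost of Lemma 2, and its input can be prepared within the same bound:

- If $b_u\le s$, read the at most $|A|+s$ neighbors of $u$. Obtain $\bar d_{A_u}$ from $\bar d_A$ with $|A|\bar d_A(u)\le|A|b_u$ adjacency queries.
- If $b_u>s$, read $\mathcal N(u)$ in random order until $s$ nodes outside $A$ appear. This takes at most $|A|+s$ steps.

The classes are visited in geometrically increasing order of $\beta_u$. A pass that ends with a success at $u$ therefore costs $O(r\varepsilon^{-3}k\beta_u)$. The last pass costs $O(r\varepsilon^{-3}ks)$. Now (5) proves part 2.

*Errors.* A bad node $u$ is eligible, since $g_u\le b_u$. If $b_u\le s$, its trial always succeeds, because $\hat g\ge g_u-\varepsilon b_u/8$.

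If $b_u>s$, note that $g(B_u,\emptyset)\ge g_u>\varepsilon b_u$. Lemma 3 with $Y=\mathcal N(u)\setminus A$ gives $g(X,\emptyset)\ge\varepsilon s/2$ with probability at least $\varepsilon/2$. In that case $\hat g\ge3\varepsilon s/8$, and the trial succeeds.

So if bad nodes carry more than an $\varepsilon$ fraction of a class, each trial in that class succeeds with probability at least $\varepsilon^2/2$. This bounds the error probability.

If the last pass does not err, the bad nodes contribute at most $\sum_{u\text{ bad}}b_u\le\varepsilon\sum_{u\in A}b_u$ to $\sum g_u$. Every other node contributes at most $\bar d_A(u)+\varepsilon b_u$. Summing gives (3). ∎

### A.4 Proof of Theorem 3.1

If $t<1$, the algorithm runs with $t=1$. Trimmed sets are then cliques, so $\mathrm V(z)=0$. Since $\nu_1\le\nu_t$, it suffices to treat $t\ge1$.

**Seeds.** Every call to Lemma 4 can use $\kappa=18/\varepsilon^2$. In Seed, the candidates are the nodes of $X$. In line 3, the candidates of an edge are the fewer than $2D$ edges of $G$ that meet it.

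To estimate $\Phi(T)$ within $\varepsilon D/8$, it suffices to estimate the non-edge density of $T$ within $\varepsilon t/(8D)\ge\varepsilon^3/72$. This takes $\varepsilon^{-O(1)}\log n$ samples for failure probability $\eta$. A call to Seed thus takes time $\tilde O(t)$.

Suppose that the estimates are accurate. A returned set $T$ then satisfies
$$\Phi(T)\ge\varepsilon D/8\ge\max\{t/\varepsilon,\ \varepsilon|T|/8\}.$$
So Lemma 5 applies, and the resulting cluster has at least $t/\varepsilon$ nodes.

Next let $\nu$ be the value of $\nu_t$ on the complement of $G[X]$. Sending the weight of each non-edge along both of its arcs shows that $2\nu\le|X|-g(X,\emptyset)$. By Lemma 4,
$$\Phi(T)\ge|X|-(2+\varepsilon/4)\nu\ge g(X,\emptyset)-\varepsilon D/8.$$
Hence Seed returns a set whenever $g(X,\emptyset)\ge\varepsilon D/2$. If $g(\mathcal N(u)\cap R,\emptyset)\ge\varepsilon d_u$, then by Lemma 3 the probability that all $r$ samples miss this bound is at most $e^{-r\varepsilon/2}$. Outside this event, a singleton committed in line 2 has $g_u\le\varepsilon b_u$ and so satisfies (3).

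**The good event.** The possible failures are an inaccurate estimate, a miss in Seed, and an erring pass. Before the first failure there are at most $n$ calls to Seed and $O(n/\varepsilon)$ passes. For large $c$, a union bound shows that no failure occurs with probability at least $1-1/n$. Assume this from now on. Then every committed cluster satisfies (3).

**Cost.** Let $R_*$ be the final set $R$, and let $\Gamma_*$ be the Gallai graph of $G[R_*]$. For $u\notin R_*$, evaluate $A_u,B_u,b_u,g_u$ when the cluster of $u$ is committed.

Every weak edge outside $G[R_*]$ is counted by exactly one $|B_u|$. The number of violations centered at $u\notin R_*$ is $\bar e(A_u)$. All other violations lie inside $G[R_*]$. By Lemma 4,
$$\mathrm C_t(z)\le\sum_{u\notin R_*}\Big(|B_u|+\frac{\bar e(A_u)}t\Big)+(2+\varepsilon)\nu_t(\Gamma_*).$$

Let $y$ minimize (1). Apply Lemma 1 to each $(B_u,A_u)$ with $x_v=y_{uv}$, and sum over $u\notin R_*$. In this sum:

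- an edge leaving a cluster receives coefficient 2 from its endpoint that was removed first;
- an edge inside a cluster receives coefficient 1 from each endpoint;
- a wedge receives coefficient at most $2/t$, from its center only;
- no edge or wedge of $G[R_*]$ appears.

The terms of $L(y)$ that belong to $G[R_*]$ sum to at least $\nu_t(\Gamma_*)$. Consequently,
$$\mathrm C_t(z)\le(2+\varepsilon)\nu_t(\Gamma)+\sum_{u\notin R_*}g_u.\tag{6}$$

We bound the last sum by (3). All edges counted by $b_u$ are weak, so $\sum b_u\le2\mathrm W(z)$.

If a cluster $A$ contains a non-edge, then $t>1$ and $|A|\ge t/\varepsilon$. Since $A$ is trimmed, the ends of each non-edge have at least $|A|-t\ge t/(2\varepsilon)$ common neighbors in $A$. Each common neighbor is the center of a violation. Hence $\sum_A2\bar e(A)\le4\varepsilon\mathrm V(z)/t$.

Together these bounds give $\sum g_u\le4\varepsilon\,\mathrm C_t(z)$. By (6),
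$$\mathrm C_t(z)\le\frac{2+\varepsilon}{1-4\varepsilon}\,\nu_t(\Gamma)\le(2+18\varepsilon)\,\nu_t(\Gamma).$$
Replacing $\varepsilon$ by $\varepsilon/18$ gives the stated factor.

**Time.** Each cluster is either a clique or a trimmed set of at least $8t$ nodes. Thus $\sum_A|A|^2=O(n+|S|)$. By Lemma 5, growing and committing all clusters takes time $\tilde O(n+|S|)$.

A call to Seed takes time $\tilde O(t)$. It is followed by the removal of a node of degree at least $t$, or of a cluster with at least $t$ nodes. So all calls take time $\tilde O(n+\sum_u\min\{d_u,t\})$.

Line 3 takes time $\tilde O(n+\sum_{u\in R_*}d_u)$. Every $u\in R_*$ has $d_u<D$, and therefore $d_u\le9\varepsilon^{-2}\min\{d_u,t\}$. ∎

### A.5 Proof of Theorem 3.3

Put $q=1-p_0\le1/2$ and $a=\gamma\log(1/q)$. Let $\pi^0$ be the product distribution with all marginals $p_0$. Since $\log(p_0/q)=\alpha/\gamma$,
$$F(\pi)-F_0=\gamma\,\mathrm{KL}(\pi\|\pi^0)+\lambda\,\mathbb E_\pi\mathrm V.\tag{7}$$

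**Upper bound.** Run DOPPIO with $t=a/(\lambda p_0^2)$, and return $p=p_0z$. By (7) and Theorem 3.1,
$$F(p)-F_0=a\mathrm W(z)+\lambda p_0^2\mathrm V(z)=a\,\mathrm C_t(z)\le(2+\varepsilon)\,\gamma\log(1/q)\,\nu_t(\Gamma).\tag{8}$$

**Lower bound.** Let $\mu$ be an optimal $t$-packing of $\Gamma$. Write $\pi_\omega$ for the marginal of $\pi$ on a wedge $\omega$. We use the standard argument for Shearer-type inequalities [11].

Order the edges. Let $k_e$ be the expected KL divergence of the law of $z_e$, given all earlier labels, from $\mathrm{Bern}(p_0)$. The chain rule gives $\mathrm{KL}(\pi\|\pi^0)=\sum_ek_e$. With convexity, it also gives $\mathrm{KL}(\pi_\omega\|\pi^0_\omega)\le k_e+k_{e'}$ for $\omega=\{e,e'\}$. Since all loads are at most 1,
$$\mathrm{KL}(\pi\|\pi^0)\ge\sum_\omega\mu_\omega\,\mathrm{KL}(\pi_\omega\|\pi^0_\omega).$$
Moreover, $\mu_\omega\le1/t$ implies $\lambda\ge\mu_\omega a/p_0^2$. By (7) and the Gibbs variational principle,
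$$F(\pi)-F_0\ge\gamma\sum_\omega\mu_\omega\Big(\mathrm{KL}(\pi_\omega\|\pi^0_\omega)+\frac{\log(1/q)}{p_0^2}\,\pi_\omega(1,1)\Big)\ge\gamma\log(1/Z)\,\nu_t(\Gamma),\tag{9}$$
where $Z=1-p_0^2+p_0^2\,q^{1/p_0^2}$.

**The ratio.** It remains to bound $\rho=\log(1/q)/\log(1/Z)$. First, $Z\le2q+q=3q$. For $q\le1/8$ this implies $Z\le q^{1/3}$.

Pinsker's inequality gives $\log(1/q)\ge2p_0^2$, so $q^{1/p_0^2}\le e^{-2}<0.14$. Using $p_0^2\ge p_0-1/4$, we obtain
$$Z\le1-0.86\,p_0^2\le0.355+0.86\,q.$$
The right side is below $q^{1/3}$ at $q=1/8$ and at $q=1/2$. By concavity of $q^{1/3}$, it is below it in between. Thus $Z\le q^{1/3}$ for all $q\le1/2$, and $\rho\le3$.

Finally, $Z\le3q$ and $\log(1/q)\ge\alpha/\gamma$ give
$$\rho\le1+\frac{\log3}{\log(1/Z)}\le1+\frac{3\log3}{\log(1/q)}\le1+\frac{4\gamma}\alpha.$$
Combining (8) and (9) completes the proof. ∎

### A.6 Proofs for optimality

**Proof of Proposition 1.** We can write
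$$F(p)-F_0=\sum_e\phi(p_e)+\lambda\mathrm V(p),$$
where $\phi$ is continuous, convex and nonnegative, with $\phi(0)=a>0$ and $\phi(p_0)=0$. For $\gamma>0$ this is (7). For $\gamma=0$, take $\phi(x)=\alpha(1-x)$ and $p_0=1$. Fix a small $\eta\in(0,1)$, and choose $\delta\in(0,p_0)$ with $\phi\ge(1-\eta)a$ on $[0,\delta]$.

*Part 1.* Let $H$ have $N$ vertices and vertex cover number $\tau\ge1$. Choose integers $M>4aN/(\lambda\delta^2)$ and $P\ge N^2M/\eta$ of polynomial size. The graph $G$ has $M$ copies of each vertex of $H$, and a set $U$ of $P$ further nodes. All pairs are adjacent, except for copies of vertices that are adjacent in $H$.

The set $U$ and the copies of a maximum independent set of $H$ form a clique. Assign $p_0$ to its edges and 0 to all other edges. This has value at most
$$a(PM\tau+N^2M^2)\le aPM(\tau+\eta).$$

Let $p$ be a $\theta$-approximation with $\theta<2$. For $u\in U$, consider the terms of the edges from $u$ to the copies, and of the wedges centered at $u$. These sets of terms are disjoint for different $u$. So for some $u$ their sum is at most $\theta aM(\tau+\eta)$.

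Let $x_v$ be the average of $p$ over the edges from this $u$ to the copies of $v$. By convexity,
$$M\sum_v\phi(x_v)+\lambda M^2\sum_{vw\in E(H)}x_vx_w\le\theta aM(\tau+\eta)\le4aMN.$$
By the choice of $M$, no edge $vw$ of $H$ has $x_v,x_w>\delta$. Hence $\{v:x_v\le\delta\}$ is a vertex cover, and its size is at most $\theta\frac{1+\eta}{1-\eta}\tau$. This factor is below 2 for small $\eta$.

*Part 2.* Choose a grid $0=s_0<s_1<\dots<s_k=p_0$ with $s_1\le\delta$ and $s_{i+1}=(1+\eta)s_i$ for $i\ge1$. Some optimal $p$ has all entries at most $p_0$. Round its entries that are at most $s_1$ down to 0, and round the others up to the grid. This multiplies the value by $1+O(\eta)$.

Replace each edge $e$ by layers $(e,i)$ of width $w_i=s_i-s_{i-1}$. Deleting $(e,i)$ costs $\phi(s_{i-1})-\phi(s_i)$. For each wedge $\{e,e'\}$, keeping both $(e,i)$ and $(e',j)$ costs $\lambda w_iw_j$. Every grid vector gives a solution of this problem with the same value.

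Minimizing vertex deletion costs plus penalties for uncovered edges has a polynomial-time 2-approximation [8]. Given such a solution, let $p_e$ be the total width of the layers kept at $e$. The penalties sum to $\lambda\mathrm V(p)$. Since $-\phi'$ is nonincreasing, the deleted layers of $e$ cost at least $\int_{p_e}^{p_0}(-\phi')=\phi(p_e)$. The factor is therefore $2+O(\eta)$. ∎

**Proof of Proposition 2.** The optimum on $G$ is zero, so the algorithm labels every edge strong with probability at least $2/3$.

Pair up the cliques, and write $v'$ for the node corresponding to $v$ in the partner clique. A *switch* replaces the edges $vw,v'w'$ by $vw',v'w$, in the same positions of the adjacency lists. It preserves degrees and creates a wedge, so labeling every edge strong becomes infeasible.

There are $m/2$ switches, and each query has its answer changed by at most one of them. Suppose that the algorithm makes at most $m/20$ queries on $G$ in expectation. Then some switch affects its execution with probability at most $1/10$. On the switched graph, it fails with probability at least $2/3-1/10>1/3$, a contradiction. ∎
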